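# EXACT MINIMAX RISK AND SHARP ADAPTIVE ESTIMATION OF $\mathbb P(X<Y)$ WITH LAPLACE AND RELATED ERROR DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta=\mathbb P(X<Y)$ from independent samples of sizes $n$ and $m$ contaminated by standard Laplace errors. The densities of $X$ and $Y$ satisfy $\int|f_X^{\mathcal F}||f_Y^{\mathcal F}|(1+t^2)^\beta dt\le C$, where $\beta,C>0$. With $N=\min\{n,m\}$, we show that the minimax root mean square error has order $N^{-(2\beta+1)/(4\beta+5)}$. We identify its asymptotic constant in terms of a Gaussian minimax risk and a variational problem. When $\beta$ and $C$ are unknown, $N$ must be replaced by $N/\ln N$, and a single estimator attains the best adaptive constant for every $\beta$ and $C$. The results extend to any common, known, symmetric error density whose Fourier transform is positive, decays like $|t|^{-a}$ with $a>1/2$, and satisfies mild regularity conditions.

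**Keywords.** Deconvolution, Laplace error, minimax risk, exact constant, adaptive estimator.

## 1. INTRODUCTION

Let $X$ and $Y$ be independent random variables with unknown densities $f_X$ and $f_Y$. Our target is
$$\theta:=\mathbb P(X<Y),\tag{1}$$
and the data are
$$X_j'=X_j+\zeta_j,\quad Y_k'=Y_k+\eta_k,\qquad j=1,\dots,n;\ k=1,\dots,m.\tag{2}$$
The $X_j$ are copies of $X$, the $Y_k$ are copies of $Y$, and the errors $\zeta_j,\eta_k$ have a known density $g$. All these variables are independent. The main example is the Laplace density $g(x)=e^{-|x|}/2$.

In diagnostic testing, $\theta$ is the area under the ROC curve (Bamber [7]). In reliability theory, it is the stress-strength probability (Kotz et al. [25]). Without errors, the Mann-Whitney statistic [15] estimates it at the parametric rate.

For contaminated data, Coffin-Sukhatme [22] and Kim-Gleser [19] studied the resulting bias and its correction. Dattner [16] obtained optimal rates for supersmooth errors, and Trong et al. [9, 10] treated compactly supported errors. Phuong-Thuy [5, 6] gave rate bounds for unknown error distributions (we know [6] only from its abstract).

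The closest work is Trong-Nguyen [8], which considers Laplace errors and the class
$$\mathfrak F_{\beta,C}=\Big\{(\varphi,\psi):\ \varphi,\psi\text{ are densities},\ \int_{\mathbb R}|\varphi^{\mathcal F}(t)||\psi^{\mathcal F}(t)|(1+t^2)^\beta dt\le C\Big\}.$$
Put $N=\min\{n,m\}$. For $\beta>1/2$, Theorem 2.4 of [8] bounds the root mean square error of a ridge estimator by $\mathcal O(N^{-(2\beta+1)/(40\beta+44+4s_0)})$, where $s_0>1$ is a tuning parameter. This exponent is always below $1/20$, and no lower bound is given.

More is known for one sample. Dattner et al. [17] found minimax rates for a distribution function over Sobolev classes under ordinary smooth errors, and Butucea-Comte [4] studied adaptive rates for other linear functionals. The logarithmic cost of adaptation goes back to Lepski [23] and Brown-Low [21]. Sharp adaptive constants in white noise and direct density models are due to Lepski-Spokoiny [24], Tsybakov [1], Klemelä-Tsybakov [20] and Butucea [3]. We know of no exact constant, minimax or adaptive, for problem (1)-(2) with ordinary smooth errors.

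In this paper we determine both constants on $\mathfrak F_{\beta,C}$, for all $\beta,C>0$ and all error densities satisfying condition (G) below. For Laplace errors the optimal exponent is $(2\beta+1)/(4\beta+5)$, which matches the one-sample exponent of [17] at Sobolev index $2\beta+1/2$. It exceeds $2/7$ in the range covered by [8] and tends to $1/2$ as $\beta\to\infty$.

Two features of the problem determine the constants. First, the variances contributed by the two samples cannot both be maximal, so the constants do not depend on $n/m$. Second, the low frequencies, which set the noise level, and the high frequencies, which cause the bias, share the same bound $C$.

We write $h^{\mathcal F}(t)=\int e^{itx}h(x)dx$, and $*$ denotes convolution. The norm $\|\cdot\|_q$ is the $L^q$ norm of a function or a random variable. Symmetric matrices are ordered as quadratic forms. The letter $c$ denotes positive constants depending only on $g,\beta,C$. Limits are taken as $N\to\infty$, with no restriction on $n/m$.

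## 2. MAIN RESULTS

The following condition is assumed throughout.

**(G)** The density $g$ is even. The function $G:=g^{\mathcal F}$ is positive on $\mathbb R$ and continuously differentiable on $(0,\infty)$, and $\int_0^1(1-G(t))t^{-1}dt<\infty$. For some $a>1/2$ and $b>0$,
$$t^aG(t)\to b,\qquad G'(t)=\mathcal O(t^{-a-1})\qquad(t\to\infty).$$

The Laplace density satisfies (G) with $a=2$, $b=1$. Other examples are $G(t)=(1+t^2)^{-a/2}$ with $a>1/2$, and $G(t)=(1+|t|^a)^{-1}$ with $1/2<a\le2$. For $\beta,C>0$ we put
$$s=2\beta+1,\qquad\alpha=2a-1,\qquad\gamma=\gamma(\beta)=\frac{2s}{2s+\alpha},$$
$$\mathcal R(\tilde\theta;\beta,C)=\sup_{(f_X,f_Y)\in\mathfrak F_{\beta,C}}\mathbb E|\tilde\theta-\theta|^2 .$$

Let $Z=X-Y$, let $\chi=f_X^{\mathcal F}\overline{f_Y^{\mathcal F}}$ be its characteristic function, and let $p=f_Z*g$. If $\hat\varphi_X,\hat\varphi_Y$ are the empirical characteristic functions of the samples (2), then $\hat\chi=\hat\varphi_X\overline{\hat\varphi_Y}/G^2$ is unbiased for $\chi$. For an interval $I\subset[1,\infty)$, bounded in the last two formulas, define
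$$\mu(I)=\frac1\pi\int_I\frac{\Im\chi(t)}tdt,\qquad S(I)=\frac1\pi\int_I\frac{\Im\hat\chi(t)}tdt,\qquad\tau^2(I)=\frac1{\pi N}\int_I\frac{dt}{t^2G^2(t)}.$$
As in [8, 16, 17], we start from the inversion formula, written here as
$$\theta=\theta_{\rm low}-\mu((1,\infty)),\qquad\theta_{\rm low}=\frac12-\frac1\pi\mathbb E\int_0^1\frac{\sin tZ}tdt.\tag{3}$$
We estimate the first term by
$$\hat\theta_{\rm low}=\frac12-\frac1{\pi nm}\sum_{j,k}\int_0^1\frac{\sin t(X_j'-Y_k')}{tG^2(t)}dt.$$
By (G), the integrals $\int_\delta^1\sin(tx)/(tG^2(t))dt$ are bounded uniformly in $x$ and $\delta\in[0,1]$. Fubini's theorem and bounded convergence therefore show that $\hat\theta_{\rm low}$ is unbiased. As a two-sample U-statistic with bounded kernel, it has variance at most $c/N$.

The first proposition describes the remaining frequencies. The point of part (c) is that the leading term is $p(0)$, whereas bounding the two samples separately gives $2p(0)$ when $n=m$.

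**Proposition 2.1** *Let $(f_X,f_Y)\in\mathfrak F_{\beta,C}$. There is a decomposition $S(I)-\mu(I)=\tau(I)\{L(I)+D(I)\}$ with the following properties. Let $I_1,\dots,I_M$ be disjoint intervals of positive length in $[t_-,t_+]\subset[1,\infty)$, let $z\in\mathbb R^M$ be a unit vector, and put $L=\sum_jz_jL(I_j)$.*

*(a) For all $q\ge2$ and all $j$, $\|D(I_j)\|_q\le cq(t_+^{\alpha+2}/N)^{1/2}$.*

*(b) $L$ is a sum of $n+m$ independent centred variables, each bounded by $2(t_+/N)^{1/2}$, and $\operatorname{Var}L\le C$.*

*(c) If every $I_j$ has length at least $\Delta$ and ratio of endpoints at most $e$, then*
$$\operatorname{Var}L\le p(0)+c\{(M/\Delta)^{1/3}+t_-^{-2\beta}\}.$$

In particular,
$$\|S(I)-\mu(I)\|_2\le c\tau(I)\le c(t_+^\alpha/N)^{1/2}\qquad\text{if }I\subset[1,t_+]\text{ and }t_+^{\alpha+2}\le N.\tag{4}$$
Since $|\mu((T,\infty))|\le CT^{-s}$, the estimator $\hat\theta_{\rm low}-S((1,T])$ with $T=N^{1/(2s+\alpha)}$ already has risk $\mathcal O(N^{-\gamma})$.

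The exact constant has two factors. For a density $f$ put
$$J_\beta(f)=\int_{\mathbb R}|f^{\mathcal F}(t)|(1+t^2)^\beta dt,\qquad B(f)=\frac{C-J_\beta(f)}{2\pi},\qquad\sigma^2(f)=\frac{(f*g)(0)}{\pi b^2}.$$
The first factor is
$$H=H(\beta,C):=\sup_{f:\,J_\beta(f)\le C}B(f)^{2-2\gamma}\sigma(f)^{2\gamma}.\tag{5}$$
It is finite because $(f*g)(0)\le J_\beta(f)/2\pi$. It is positive because normal densities with large variance have $J_\beta(f)<C$.

The second factor comes from the Gaussian model
$$V(u)=\int_0^uv(x)dx+\sigma\int_0^ux^{(\alpha-1)/2}dW(x),\qquad u>0,\tag{6}$$
where $W$ is a Brownian motion. Write $\langle v,v'\rangle_*=\int_0^\infty vv'u^{1-\alpha}du$, with norm $\|\cdot\|_*$, and let
$$\mathcal V_B=\Big\{v:\ \|v\|_*<\infty,\ \int_0^\infty u^s|v(u)|du\le B\Big\}.$$
Let $r=r(s,\alpha)$ be the minimax mean square error for estimating $\int_0^\infty v$ over $\mathcal V_1$ when $\sigma=1$.

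**Proposition 2.2** *For $B,\sigma>0$, the minimax risk over $\mathcal V_B$ in model (6) equals $rB^{2-2\gamma}\sigma^{2\gamma}$. Moreover,*
$$0.8\,\bar r\le r\le\bar r,\qquad\bar r:=\frac1{1-\gamma}\Big(\frac s{(s+\alpha)(2s+\alpha)}\Big)^\gamma.$$

**Theorem 2.3** *Assume (G). For all $\beta,C>0$,*
$$\lim_{n,m\to\infty}N^\gamma\inf_{\tilde\theta}\mathcal R(\tilde\theta;\beta,C)=r\,H(\beta,C),$$
*where the infimum is over all estimators based on (2).*

The estimators used to prove Theorem 2.3 depend on $\beta$ and $C$. We now define one that does not. It selects a frequency cut-off by a rule of Lepski type [23], based on chi-square statistics over windows of frequencies. For $N\ge3$ let
$$\ell=\lceil\ln\ln N\rceil,\qquad t_j=e^{j/\ell},\qquad\lambda_j=\alpha\ln t_j+\ell^3.$$
Let $S_j,\mu_j,\tau_j$ be the values of $S,\mu,\tau$ on $(t_{j-1},t_j]$, and let $d$ be the largest integer with $t_d^{\alpha+2}\le Ne^{-\ell^3}$. We estimate $p(0)$ by
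$$\hat p=\Big|\frac1\pi\int_0^\ell G(t)\,\Re\hat\chi(t)\,dt\Big|+2\ell^{-1/2}.$$
An index $k$ with $\ell^2<k\le d$ is called *significant* if
$$\sum_{j\in\mathcal W_k}\frac{S_j^2}{\tau_j^2}>2\hat p\lambda_k,\qquad\mathcal W_k=\{j:\ k\le j<k+\ell^2,\ j\le d\}.\tag{7}$$
Let $\hat k$ be the largest significant index, or $\ell^2$ if there is none. Define $\hat\theta$ as the projection of $\hat\theta_{\rm low}-S((1,t_{\hat k}])$ onto $[0,1]$. Finally, put
$$r_*=(1-\gamma)^{2\gamma-2}(s+\alpha)^{-\gamma}.$$

**Theorem 2.4** *Assume (G). For all $\beta,C>0$,*
$$\limsup_{n,m\to\infty}\Big(\frac N{\ln N}\Big)^\gamma\mathcal R(\hat\theta;\beta,C)\le r_*H(\beta,C).$$

No estimator with the optimal exponent on every class can improve this bound on even one class.

**Theorem 2.5** *Assume (G). Suppose that $\mathcal R(\tilde\theta;\beta',C')=\mathcal O(N^{-\gamma(\beta')+\delta})$ for all $\beta',C',\delta>0$. Then, for all $\beta,C>0$,*
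$$\liminf_{n,m\to\infty}\Big(\frac N{\ln N}\Big)^\gamma\mathcal R(\tilde\theta;\beta,C)\ge r_*H(\beta,C).$$
*In particular, the limit in Theorem 2.4 exists and equals $r_*H(\beta,C)$.*

For Laplace errors,
$$\gamma=\frac{4\beta+2}{4\beta+5},\qquad r_*=\Big(\frac{4\beta+5}3\Big)^{6/(4\beta+5)}(2\beta+4)^{-\gamma},$$
$$H=(2\pi)^{\gamma-2}\sup_{f:\,J_\beta(f)\le C}\big(C-J_\beta(f)\big)^{6/(4\beta+5)}\Big(\int e^{-|x|}f(x)dx\Big)^\gamma.$$

## 3. CONCLUSIONS

Under condition (G), and in particular for Laplace errors, the minimax mean square error on $\mathfrak F_{\beta,C}$ is $(rH+o(1))N^{-\gamma}$. The best adaptive mean square error, in the sense of Theorem 2.5, is $(r_*H+o(1))(\ln N/N)^\gamma$.

The factor $r_*$ is explicit. We have no closed form for $H$ or $r$, although Proposition 2.2 gives $r$ within a factor $1.25$. The tuning of $\hat\theta$ is chosen for the asymptotic argument and is not calibrated for moderate samples. Our least favourable pairs have one very concentrated density, so the lower bounds need not apply to smaller classes in which both densities are uniformly smooth.

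## 4. PROOFS

We first record some elementary bounds. Fourier inversion gives $p\le C/2\pi$. Since $G(t)\le c(1+|t|)^{-1/2}$ and $|e^{itx}-1|\le2|tx|^{1/2}$, it also gives
$$|p(x)-p(0)|\le c|x|^{1/2}.\tag{8}$$
Put $e_X=\hat\varphi_X-Gf_X^{\mathcal F}$ and $e_Y=\hat\varphi_Y-Gf_Y^{\mathcal F}$. By Hoeffding's inequality, for $q\ge2$,
$$\|e_X(t)\|_q+\|e_Y(t)\|_q\le c\sqrt{q/N},\qquad\|\hat\chi(t)-\chi(t)\|_q\le c\sqrt{q/N}\,G(t)^{-2}.\tag{9}$$
Finally, $G(t)$ lies between two positive multiples of $t^{-a}$ on $[1,\infty)$.

**Proof of Proposition 2.1.** Let $\kappa$ be a bounded real function with compact support in $[1,\infty)$. Define
$$K(x)=\int\kappa(t)\sin(tx)dt,$$
$$h_1(x)=\mathbb EK(x-Y)=\int\kappa\,\Im\{e^{itx}\overline{f_Y^{\mathcal F}}\}dt,\qquad h_2(y)=\mathbb EK(X-y)=\int\kappa\,\Im\{e^{-ity}f_X^{\mathcal F}\}dt.\tag{10}$$
Expanding $\hat\chi$ gives the Hoeffding decomposition
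$$\begin{aligned}\int\kappa G\,\Im(\hat\chi-\chi)dt={}&\frac1n\sum_j\{h_1(X_j')-\mathbb Eh_1(X_1')\}+\frac1m\sum_k\{h_2(Y_k')-\mathbb Eh_2(Y_1')\}\\&+\int\frac\kappa G\Im\{e_X\overline{e_Y}\}dt.\end{aligned}\tag{11}$$
For $\kappa=\kappa_I:=\mathbf 1_I/(\pi\tau(I)tG)$, let $L(I)$ be the sum of the first two terms and $D(I)$ the last.

From now on take $\kappa=\sum_jz_j\kappa_{I_j}$. Then $\|\kappa\|_2^2=N/\pi$, so $\|K\|_2^2=N$ and $\|\kappa\|_1\le(Nt_+)^{1/2}$. By Minkowski's inequality, independence and (9), the last term in (11) has $L^q$ norm at most $cqN^{-1}t_+^a\|\kappa\|_1$. This proves (a), since $2a+1=\alpha+2$.

Next, $|h_1|,|h_2|\le\|\kappa\|_1$, and
$$N\operatorname{Var}L\le\mathbb Eh_1^2(X_1')+\mathbb Eh_2^2(Y_1').\tag{12}$$
Let $\zeta$ have density $g$ and be independent of $(X,Y)$. Since $g$ is even, $Y-\zeta$ has the law of $Y_1'$. The variables $h_1(X+\zeta)$ and $h_2(Y-\zeta)$ are the conditional expectations of the same variable $K(Z+\zeta)$, given $(X,\zeta)$ and $(Y,\zeta)$ respectively. Each therefore has second moment at most $\int K^2p\le NC/2\pi$. This proves (b).

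For (c), let $h_0(x)=\mathbb EK(Z+x)$. Conditioning on $\zeta$ shows that the variables
$$h_0(\zeta),\qquad h_1(X+\zeta)-h_0(\zeta),\qquad h_2(Y-\zeta)-h_0(\zeta)$$
are mutually orthogonal. They are also orthogonal to the difference between $K(Z+\zeta)$ and their sum. Hence
$$\mathbb Eh_1^2(X_1')+\mathbb Eh_2^2(Y_1')\le\int K^2p+\mathbb Eh_0^2(\zeta).\tag{13}$$
As $|\chi|\le1$, the Cauchy-Schwarz inequality gives $h_0^2\le\|\kappa\|_2^2\int_{t_-}^\infty|\chi|^2\le cNt_-^{-2\beta}$.

It remains to localize $K$. Let $x_j$ be the left endpoint of $I_j$. By (G), the total variation of $\mathbf 1_{I_j}/(tG)$ on $\mathbb R$ is at most $cx_j^{a-1}$, while $\tau^2(I_j)\ge c\Delta x_j^{2a-2}/N$. Thus $\kappa$ has total variation at most $c(MN/\Delta)^{1/2}$. Integration by parts gives $K^2(x)\le cMN/(\Delta x^2)$. Splitting the integral at $|x|=\delta$ and using (8), we obtain
$$\int K^2p\le N\Big\{p(0)+c\delta^{1/2}+\frac{cM}{\Delta\delta}\Big\}.$$
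Take $\delta=(M/\Delta)^{2/3}$ and combine this with (12) and (13). ∎

**Proof of Proposition 2.2.** We use renormalization and a hardest one-dimensional subproblem, as in [11, 12]. If $x^{s+\alpha/2}=B/\sigma$, the map $V\mapsto V(x\,\cdot)/(\sigma x^{\alpha/2})$ turns the problem with parameters $(B,\sigma)$ into the one with parameters $(1,1)$. It divides the functional by $\sigma x^{\alpha/2}=B^{1-\gamma}\sigma^\gamma$. This proves the first claim.

For any $x>0$, introduce the Pinsker-type weights $w_x(u)=(1-(u/x)^s)_+$, and put
$$v_x(u)=w_x(u)u^{\alpha-1},\qquad A=\frac{2s^2}{\alpha(s+\alpha)(2s+\alpha)}.$$
Direct integration gives
$$\|v_x\|_*^2=\int w_x^2u^{\alpha-1}du=Ax^\alpha,\qquad\int u^sv_x=\frac\alpha{2s}Ax^{s+\alpha},\qquad\int v_x=\frac{Ax^\alpha}\gamma.\tag{14}$$
When $B=\sigma=1$, the estimator $\int w_xdV$ has risk at most $x^{-2s}+Ax^\alpha$. For $x^{2s+\alpha}=2s/(\alpha A)$, this equals $x^{-2s}/(1-\gamma)=\bar r$.

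For the same $x$, the functions $\xi x^sv_x$ with $|\xi|\le1$ lie in $\mathcal V_1$. On this subfamily there is a sufficient statistic with law $\mathcal N(\xi,\alpha/2s)$, and the functional is $\xi x^{-s}/(1-\gamma)$. By [13], the minimax risk for $|\xi|\le1$ from an observation $\mathcal N(\xi,\varsigma^2)$ is at least $0.8\,\varsigma^2/(1+\varsigma^2)$. Here this is $0.8(1-\gamma)$, so $r\ge0.8\,\bar r$. ∎

The proof of Theorem 2.3 rests on three lemmas. For a pair in $\mathfrak F_{\beta,C}$, put
$$B_N=\frac1{2\pi}\Big(C-\int_{-\ell}^\ell|\chi|(1+t^2)^\beta dt\Big),\qquad\sigma_N^2=\frac{p(0)}{\pi b^2}.$$
Then $0\le B_N\le C$, $\sigma_N^2\le C/b^2$, and
$$\frac1\pi\int_\ell^\infty t^{s-1}|\chi(t)|dt\le B_N.\tag{15}$$

**Lemma 1** *If $(B_N,\sigma_N)\to(B,\sigma)$ along a sequence of pairs in $\mathfrak F_{\beta,C}$ with $N\to\infty$, then $B^{2-2\gamma}\sigma^{2\gamma}\le H$.*

**Proof.** The function $\chi(t)(1-|t|/\ell)_+$ is the Fourier transform of a density $f$, namely the convolution of $f_Z$ with a Fejér kernel. We have $B(f)\ge B_N$ and
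$$|(f*g)(0)-p(0)|\le\int|\chi|G\min\{1,|t|/\ell\}dt\le c\ell^{-1/2}.$$
Apply (5) to $f$ and pass to the limit. ∎

For $0<\varepsilon<1$, an *$\varepsilon$-grid* is a sequence $0<u_0<\dots<u_M$ with $u_0\le\varepsilon$, $u_M\ge1/\varepsilon$ and $u_j/u_{j-1}\le1+\varepsilon$. Given such a grid, let
$$\Gamma_j=\int_{u_{j-1}}^{u_j}u^{\alpha-1}du,\qquad\Gamma=\operatorname{diag}(\Gamma_j),\qquad\Theta=\Big\{y\in\mathbb R^M:\sum_ju_{j-1}^s|y_j|\le1\Big\}.$$
For $\Psi:\mathbb R^M\to\mathbb R$ and a standard normal vector $\xi$, write
$$Q(\Psi;B,\Sigma)=\sup_{y\in B\Theta}\mathbb E\Big(\Psi(y+\Sigma^{1/2}\xi)-\sum_jy_j\Big)^2.$$

**Lemma 2** *(a) Fix an $\varepsilon$-grid. If $B,\sigma\ge0$ and $0\le\Sigma\le\sigma^2\Gamma$, there is a bounded continuous $\Psi$ with*
$$Q(\Psi;B,\Sigma)<(1+\varepsilon)^{2s}rB^{2-2\gamma}\sigma^{2\gamma}+\varepsilon.$$

*(b) Let $B,\sigma,\delta>0$. There is a prior on finitely many functions $v\in C_c^\infty(0,\infty)$, each with $\int u^s|v|<B$, whose Bayes risk in (6) is at least $(1-\delta)rB^{2-2\gamma}\sigma^{2\gamma}$.*

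**Proof.** (a) If $B=0$, take $\Psi=0$. If $\sigma=0$, take the sum of the coordinates, truncated to its range on $B\Theta$. Otherwise, associate with $y\in B\Theta$ the function
$$v^y(u)=\sum_jy_j\Gamma_j^{-1}u^{\alpha-1}\mathbf 1_{(u_{j-1},u_j]}(u).$$
It lies in $\mathcal V_{(1+\varepsilon)^sB}$, and $\int v^y=\sum_jy_j$. In this submodel the increments of $V$ over the grid are sufficient and have law $\mathcal N(y,\sigma^2\Gamma)$. By Proposition 2.2, some measurable $\Psi_0$ satisfies the required inequality for $\Sigma=\sigma^2\Gamma$.

By truncation we may take $\Psi_0$ bounded. It is then an almost everywhere limit of uniformly bounded continuous functions. The normal densities with means in $B\Theta$ have a common integrable majorant, so we may also take $\Psi_0$ continuous. For general $\Sigma$, put $\Psi(x)=\mathbb E\Psi_0(x+(\sigma^2\Gamma-\Sigma)^{1/2}\xi)$ and use Jensen's inequality.

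(b) Let $r_\varepsilon=\inf_\Psi Q(\Psi;1,\Gamma)$ for an $\varepsilon$-grid. Estimate $\int v$ by $V(u_0)$ plus a function of the increments. This shows that
$$\sqrt r\le\sqrt{r_\varepsilon}+(\varepsilon^\alpha/\alpha)^{1/2}+\varepsilon^s.$$
For a normal mean in a compact set, the minimax quadratic risk of a linear functional is the supremum of the Bayes risks of finitely supported priors (the minimax theorem; see Wald [2]). Transfer a nearly optimal prior on $\Theta$ to (6), with $\sigma=1$, by the map $y\mapsto v^y$.

Approximate its finitely many support points in $L^2$ by smooth functions supported in a fixed compact subset of $(0,\infty)$. The functionals converge, and the laws converge in total variation, so the Bayes risks converge. The approximants eventually satisfy $\int u^s|v|<(1+\varepsilon)^{2s}$. For small $\varepsilon$ this proves (b) when $(B,\sigma)=((1+\varepsilon)^{2s},1)$. The rescaling in the proof of Proposition 2.2 gives all other values. ∎

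Call a density $f_0$ *admissible* if $J_\beta(f_0)<C$, $J_{\beta'}(f_0)<\infty$ for all $\beta'>0$, and $\inf_x(1+x^2)f_0(x)>0$. The supremum in (5) may be restricted to admissible densities. Indeed, if $J_\beta(f)<C$, then
$$f_0^{\mathcal F}(t)=(1-\varepsilon)f^{\mathcal F}(t)e^{-\varepsilon t^2}+\varepsilon e^{-|t|}$$
defines an admissible density for small $\varepsilon$. By dominated convergence, $B(f_0)\to B(f)$ and $\sigma(f_0)\to\sigma(f)$ as $\varepsilon\to0$. The next construction follows Fan [18] in perturbing a density with heavy tails.

**Lemma 3** *Let $f_0$ be admissible, $B=B(f_0)$, $\sigma=\sigma(f_0)$ and $p_0=f_0*g$. Let $T\to\infty$ with $T^{2s+\alpha}\le N$. To each $v\in C_c^\infty(0,\infty)$ with $\int u^s|v|<B$ one can attach, for large $N$, a pair in $\mathfrak F_{\beta,C}$ whose data law $\mathbb P_v$ and value $\theta_v$ of (1) satisfy the following.*

*(a) $T^s(\theta_0-\theta_v)\to\int v$.*

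*(b) $\Lambda_v:=d\mathbb P_v/d\mathbb P_0=\prod_{j=1}^N(1+\rho_v(\xi_j))$, where the $\xi_j$ are observations that are i.i.d. with density $(1+\rho_v)p_0$ under $\mathbb P_v$. Moreover, $\|\rho_v\|_\infty\to0$, $\int\rho_vp_0=0$, and*
$$T^{2s+\alpha}\int\rho_v\rho_{v'}p_0\to\sigma^{-2}\langle v,v'\rangle_*.$$

*(c) For every $\beta'>0$, the pair attached to $v=0$ lies in $\mathfrak F_{\beta',C'}$ with $C'=J_{\beta'}(f_0)$.*

**Proof.** Put
$$h_v(x)=T^{1-s}\int_0^\infty uv(u)\sin(uTx)du,\qquad f_v=f_0+h_v.$$
The function $h_v$ is odd, and $h_v^{\mathcal F}(Tu)=i\pi T^{-s}uv(u)$ for $u>0$. Also $\sup_x(1+x^2)|h_v(x)|=\mathcal O(T^{1-s})$. Since $s>1$, we get $\|h_v/f_0\|_\infty\to0$, so $f_v$ is a density for large $N$. Furthermore,
$$J_\beta(f_v)\le J_\beta(f_0)+2\pi\int u^s|v|+o(1)<C.$$
By the inversion formula, the distribution functions satisfy $F_v(0)=F_0(0)-T^{-s}\int v$.

If $n\le m$, let $X$ have density $f_v$, let $Y\sim\mathcal N(0,N^{-2})$, and put $\xi_j=X_j'$. If $m<n$, let $-Y$ have density $f_v$, let $X\sim\mathcal N(0,N^{-2})$, and put $\xi_j=-Y_j'$. In both cases $|\chi|\le|f_v^{\mathcal F}|$, which gives membership in $\mathfrak F_{\beta,C}$ and (c). Since $f_v\le C$, we have $|\theta_v-F_v(0)|\le C/N$, which gives (a).

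The law of the other sample does not depend on $v$. The product formula therefore holds with $\rho_v=(h_v*g)/p_0$. Clearly $\int\rho_vp_0=0$ and $\|\rho_v\|_\infty\le\|h_v/f_0\|_\infty$. Plancherel's identity and (G) give
$$T^{2s+\alpha}\int(h_v*g)(h_{v'}*g)\to\pi b^2\langle v,v'\rangle_*,$$
$$\int x^2(h_v*g)^2dx=\frac1{2\pi}\int|(h_v^{\mathcal F}G)'|^2dt=\mathcal O(T^{-2s-\alpha-2}).$$
The density $p_0$ is continuous and $\inf_x(1+x^2)p_0(x)>0$. Hence, for each $\varepsilon>0$, there is $A_\varepsilon$ with $|1/p_0(x)-1/p_0(0)|\le\varepsilon+A_\varepsilon x^2$ for all $x$. The last two displays and the Cauchy-Schwarz inequality now give the limit in (b). ∎

**Proof of Theorem 2.3.** Put $T=N^{1/(2s+\alpha)}$, so that $T^{2s}=N^\gamma$.

*Lower bound.* Fix an admissible $f_0$. Take the prior of Lemma 2(b) for $B=B(f_0)$ and $\sigma=\sigma(f_0)$, with support points $v^{(k)}$ and weights $q_k$. Transfer it to $\mathfrak F_{\beta,C}$ by Lemma 3. Its Bayes risk, multiplied by $T^{2s}$, is
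$$\mathbb E_0\min_{x\in\mathbb R}\sum_kq_k\Lambda_{v^{(k)}}\big\{x-T^s(\theta_0-\theta_{v^{(k)}})\big\}^2.\tag{16}$$

By Lemma 3(b),
$$\ln\Lambda_v=\sum_j\rho_v(\xi_j)-\big(\tfrac12+o(1)\big)\sum_j\rho_v^2(\xi_j).$$
Under $\mathbb P_0$ the second sum converges in probability to $\sigma^{-2}\|v\|_*^2$, since its variance is $\mathcal O(\|\rho_v\|_\infty^2)$. Lindeberg's theorem applies to the first sum, jointly in $v^{(1)},v^{(2)},\dots$. Thus $(\ln\Lambda_{v^{(k)}})_k$ converges in law to a normal vector with means $-\|v^{(k)}\|_*^2/2\sigma^2$ and covariances $\sigma^{-2}\langle v^{(k)},v^{(k')}\rangle_*$. This is the law, under $v=0$, of the log-likelihood ratios in (6).

The minimum in (16) is a nonnegative continuous function of the likelihood ratios and the target values. By Lemma 3(a) and the portmanteau theorem, the lower limit of (16) is at least the Bayes risk in (6). It is therefore at least $(1-\delta)rB^{2-2\gamma}\sigma^{2\gamma}$. Let $\delta\to0$ and take the supremum over $f_0$.

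*Upper bound.* Fix an $\varepsilon$-grid and put $I_j=(u_{j-1}T,u_jT]$. Define vectors in $\mathbb R^M$ by
$$\hat y=(T^sS(I_j))_j,\qquad y_N=(T^s\mu(I_j))_j.$$
For large $N$ we have $u_0T\ge\ell$, so $y_N\in B_N\Theta$ by (15). Also $T^{2s}\tau^2(I_j)\to\Gamma_j/(\pi b^2)$. Let $\Sigma_N$ be the covariance matrix of $(T^s\tau(I_j)L(I_j))_j$. Proposition 2.1(c) gives, uniformly over the class,
$$\Sigma_N\le(\sigma_N^2+o(1))\Gamma.\tag{17}$$

*Step 1: estimating $(B_N,\Sigma_N)$.* Replace $\chi$ by $\hat\chi$ in the definition of $B_N$, and let $\hat B$ be the positive part of the result. By (9), $\hat B-B_N\to0$ in probability, uniformly over the class.

Let $\mathbf h_1,\mathbf h_2$ be the vectors of functions (10) corresponding to $\kappa=T^s\tau(I_j)\kappa_{I_j}$, $j=1,\dots,M$. Then
$$\Sigma_N=n^{-1}\operatorname{Cov}\mathbf h_1(X_1')+m^{-1}\operatorname{Cov}\mathbf h_2(Y_1').$$
Define $\hat{\mathbf h}_1,\hat{\mathbf h}_2$ by substituting $\hat\varphi_X/G$ and $\hat\varphi_Y/G$ for $f_X^{\mathcal F}$ and $f_Y^{\mathcal F}$ in (10). Define $\hat\Sigma$ by the last display, using the empirical covariance matrices of the $\hat{\mathbf h}_1(X_j')$ and the $\hat{\mathbf h}_2(Y_k')$. This is a deconvolution version of the estimator of DeLong et al. [14].

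For $l=1,2$, the proof of Proposition 2.1 gives $\sup|\mathbf h_l|^2=\mathcal O(NT)$ and $\mathbb E|\mathbf h_l|^2=\mathcal O(N)$. The empirical first and second moments of $N^{-1/2}\mathbf h_l$ therefore have variances $\mathcal O(T/N)=o(1)$. By (9) and Minkowski's inequality,
$$\mathbb E\sup_x|\hat{\mathbf h}_l(x)-\mathbf h_l(x)|^2=\mathcal O(T^{\alpha+2})=o(N),$$
because $s>1$. Replacing $\mathbf h_l$ by $\hat{\mathbf h}_l$ thus changes these moments by $o_{\mathbb P}(1)$. Since $N/n$ and $N/m$ are at most $1$, we get $\hat\Sigma-\Sigma_N\to0$ in probability, uniformly over the class.

*Step 2: the estimator.* Let $\mathcal K$ be the set of $\nu=(B,\Sigma)$ with $0\le B\le C$ for which some $\sigma^2\in[0,C/b^2]$ satisfies $0\le\Sigma\le\sigma^2\Gamma$ and $B^{2-2\gamma}\sigma^{2\gamma}\le H$. This set is compact. Put $R_\varepsilon=(1+\varepsilon)^{2s}rH+\varepsilon$.

For bounded continuous $\Psi$, the map $\nu\mapsto Q(\Psi;\nu)$ is continuous, because $\Theta$ is compact. By Lemma 2(a), finitely many open sets $\{\nu:Q(\Psi_k;\nu)<R_\varepsilon\}$ cover $\mathcal K$. Choose continuous functions $q_k(\nu)\in[0,1]$ that vanish outside these sets and sum to $1$ on $\mathcal K$. The function $\Psi(x,\nu)=\sum_kq_k(\nu)\Psi_k(x)$ is bounded and continuous. By convexity,
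$$Q(\Psi(\cdot,\nu);\nu)\le R_\varepsilon\qquad(\nu\in\mathcal K).\tag{18}$$
Define
$$\tilde\theta=\hat\theta_{\rm low}-S((1,u_0T])-T^{-s}\Psi\big(\hat y,(\hat B,\hat\Sigma)\big).$$

*Step 3: its risk.* Take a sequence of sample sizes and pairs along which $N^\gamma\mathbb E|\tilde\theta-\theta|^2$ tends to $\limsup N^\gamma\mathcal R(\tilde\theta;\beta,C)$. After passing to a subsequence, $(y_N,B_N,\sigma_N,\Sigma_N)$ converges to some $(y,B,\sigma,\Sigma)$. Then $y\in B\Theta$, and $(B,\Sigma)\in\mathcal K$ by Lemma 1 and (17).

Proposition 2.1(a), (b) and Lindeberg's theorem show that $\hat y$ converges in law to $\mathcal N(y,\Sigma)$. By Step 1, Slutsky's lemma, the boundedness of $\Psi$ and (18),
$$\lim\mathbb E\Big(\Psi\big(\hat y,(\hat B,\hat\Sigma)\big)-T^s\mu((u_0T,u_MT])\Big)^2\le R_\varepsilon.$$
The other three parts of the error in (3) satisfy
$$T^s\|\hat\theta_{\rm low}-\theta_{\rm low}\|_2\to0,\qquad T^s\|(S-\mu)((1,u_0T])\|_2\le c\varepsilon^{\alpha/2},\qquad T^s|\mu((u_MT,\infty))|\le C\varepsilon^s,$$
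where the second bound follows from (4). Hence
$$\limsup N^\gamma\mathcal R(\tilde\theta;\beta,C)\le\big(R_\varepsilon^{1/2}+c\varepsilon^{\alpha/2}+C\varepsilon^s\big)^2.$$
Letting $\varepsilon\to0$ completes the proof. ∎

As in [20], the adaptive constant is the value of an optimal recovery problem. The next lemma solves that problem.

**Lemma 4** *Let $B,\sigma\ge0$ and $\omega=(r_*B^{2-2\gamma}\sigma^{2\gamma})^{1/2}$. Then*
$$\inf_{x>0}\Big\{Bx^{-s}+\big(2(1-\gamma)\sigma^2Ax^\alpha\big)^{1/2}\Big\}=\omega.$$
*If $B,\sigma,\varepsilon>0$, there is $v\in C_c^\infty(0,\infty)$ with $\int u^s|v|<B$, $\|v\|_*^2<2(1-\gamma)\sigma^2$ and $\int v>\omega-\varepsilon$.*

**Proof.** If $B\sigma=0$, the infimum is zero. Otherwise put $\varsigma^2=2(1-\gamma)\sigma^2$. The minimizer satisfies $Bx^{-s}=(\alpha/2s)\varsigma(Ax^\alpha)^{1/2}$, that is,
$$x^{-(2s+\alpha)}=\frac{(1-\gamma)^2\sigma^2}{(s+\alpha)B^2}.$$
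The minimum is $Bx^{-s}/(1-\gamma)=\omega$. By (14), the function $v=\varsigma(Ax^\alpha)^{-1/2}v_x$ has $\int u^sv=B$, $\|v\|_*=\varsigma$ and $\int v=\omega$. Multiply it by a number slightly smaller than $1$, and by a smooth cut-off that equals $1$ on a large compact subinterval of $(0,x)$. ∎

**Proof of Theorem 2.4.** Take a sequence of sample sizes and pairs that realizes the upper limit, and assume, after passing to a subsequence, that $(B_N,\sigma_N)\to(B,\sigma)$. All statements below are for large $N$. Write $S_j-\mu_j=\tau_j(L_j+D_j)$ as in Proposition 2.1. The number $\tau_j^2$ lies between two positive multiples of $t_j^\alpha/(\ell N)$, so
$$\sum_{j=1}^k\tau_j\le c(\ell t_k^\alpha/N)^{1/2}.\tag{19}$$
We also have $d\le\ell\ln N$, $\ln N\le e^\ell$ and $t_d\le N^{1/2}$. For any $L$ in Proposition 2.1 with $t_+\le t_d$, Bernstein's inequality gives
$$\mathbb P\big(L>\sqrt{2\lambda\operatorname{Var}L}+2N^{-1/4}\lambda\big)\le e^{-\lambda},\qquad\lambda>0.\tag{20}$$

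*Step 1: a good event.* Let $\Omega$ be the event on which
$$p(0)+\ell^{-1/2}\le\hat p\le p(0)+3\ell^{-1/2},\qquad|D_j|\le1/\ell,\quad|L_j+D_j|\le\ln N\quad(1\le j\le d).$$
We claim that $\mathbb P(\Omega^c)\le1/N$.

Take $q=2\ln N$. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $N^{-2}$. The integral term in $\hat p$, before taking the absolute value, estimates $p(0)=\pi^{-1}\int_0^\infty G\,\Re\chi$. Its bias is at most $c\ell^{-a}$, and by (9) its random error has $L^q$ norm at most $c\ell^{a+1}(\ln N/N)^{1/2}$. Both are $o(\ell^{-1/2})$. Proposition 2.1(a) gives $\|D_j\|_q\le ce^{\ell-\ell^3/2}=o(1/\ell)$. Finally, apply (20) to $\pm L_j$ with $\lambda=q$. A union bound proves the claim. Since $|\hat\theta-\theta|\le1$, the event $\Omega^c$ contributes at most $1/N$ to the risk.

*Step 2: large cut-offs are unlikely.* Let $k_0$ be the first index with $t_{k_0}^{2s+\alpha}\ge N\ell^2$. Since $s>1$, we have $\ell^2<k_0<d$. Moreover,
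$$\sum_{j>k_0}\frac{|\mu_j|}{\tau_j}\le c(\ell N)^{1/2}t_{k_0}^{-s-\alpha/2}\le1.$$
Fix $k_0<k\le d$, and let $E_k$ be the Euclidean norm of $(L_j)_{j\in\mathcal W_k}$. If $\Omega$ holds and $k$ is significant, then
$$E_k>\{2(p(0)+\ell^{-1/2})\lambda_k\}^{1/2}-2.\tag{21}$$

Apply Proposition 2.1(c) to the window $\mathcal W_k$, with $M\le\ell^2$, $t_-=e^\ell$ and $\Delta=e^\ell/\ell$. Every unit linear combination of these $L_j$ has variance at most $p(0)+1/\ell$. The unit sphere of $\mathbb R^M$ has a $1/\ell$-net with at most $(3\ell)^{\ell^2}$ points. By (20), outside an event of probability at most $(3\ell)^{\ell^2}e^{-\lambda_k}$,
$$E_k\le(1-1/\ell)^{-1}\big[\{2(p(0)+1/\ell)\lambda_k\}^{1/2}+1\big].\tag{22}$$
Since $p(0)\le C$ and $\lambda_k\ge\ell^3$, the right side of (21) exceeds that of (22) by at least $c\ell-4>0$. Consequently,
$$\mathbb P(\Omega\cap\{\hat k=k\})\le t_k^{-\alpha}e^{-\ell^3/2},\qquad k_0<k\le d.\tag{23}$$

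*Step 3: the noise is negligible.* Put $U_k=\sum_{j=1}^k|S_j-\mu_j|$ and $U=U_{\max\{\hat k,k_0\}}$. By (4) and (19), $\mathbb EU_{k_0}^2\le c\ell^3N^{-\gamma}$. On $\Omega$ we have $U_k^2\le c\ell(\ln N)^2t_k^\alpha/N$ for $k\le d$. Together with (23), this yields
$$\mathbb E(U^2\mathbf 1_\Omega)\le c\ell^3N^{-\gamma}+cd\ell(\ln N)^2e^{-\ell^3/2}N^{-1}=o\big((\ln N/N)^\gamma\big).\tag{24}$$

*Step 4: the omitted frequencies.* Fix $x>0$. Put $T=x(N/\ln N)^{1/(2s+\alpha)}$ and $a_j=w_T(t_{j-1})$. Let $k_1$ be the last index with $a_j>0$, so that $2\ell^2<k_1\le k_0$. We have
$$|\mu_j|\le(1-a_j)|\mu_j|+a_j|S_j|+a_j|S_j-\mu_j|,\qquad1-a_j\le(t_{j-1}/T)^s.$$
Sum over $j>\hat k$ and use (3) and (15), noting that $t_{\hat k}\ge\ell$. This gives
$$|\hat\theta-\theta|\le|\hat\theta_{\rm low}-\theta_{\rm low}|+U+B_NT^{-s}+\sum_{\hat k<j\le k_1}a_j|S_j|.\tag{25}$$

No index in $(\hat k,k_1]$ is significant. On $\Omega$, the statistic in (7) for each such index is therefore at most
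$$\bar\lambda:=2(p(0)+3\ell^{-1/2})\lambda_{k_1}=\{2(1-\gamma)\pi b^2\sigma^2+o(1)\}\ln N.$$
The indices with $\max\{\hat k,k_1-\ell^2\}<j\le k_1$, if there are any, lie in one such window. We bound their contribution to (25) by the Cauchy-Schwarz inequality. Each remaining index satisfies $|S_j|\le\tau_j\bar\lambda^{1/2}$, since it belongs to its own window. Hence, on $\Omega$,
$$\sum_{\hat k<j\le k_1}a_j|S_j|\le\bar\lambda^{1/2}\Big\{\Big(\sum_{j\ge1}a_j^2\tau_j^2\Big)^{1/2}+\sum_{j\le k_1-\ell^2}\tau_j\Big\}.$$
By (19), the last sum is at most $c(\ell e^{-\alpha\ell}T^\alpha/N)^{1/2}=o((T^\alpha/N)^{1/2})$. The substitution $t=Tu$, dominated convergence and (14) give
$$\sum_{j\ge1}a_j^2\tau_j^2=(1+o(1))\frac{AT^\alpha}{\pi b^2N}.$$
Combining these bounds with (24), (25) and Step 1, we obtain
$$\limsup\Big(\frac N{\ln N}\Big)^{\gamma/2}\|\hat\theta-\theta\|_2\le Bx^{-s}+\big(2(1-\gamma)\sigma^2Ax^\alpha\big)^{1/2}.$$
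The estimator does not depend on $x$, so we may take the infimum over $x>0$. Lemmas 4 and 1 finish the proof. ∎

**Proof of Theorem 2.5.** We use the two-point argument of [21, 23]. Fix an admissible $f_0$, put $B=B(f_0)$ and $\sigma=\sigma(f_0)$, and let $\omega$ be as in Lemma 4. For $0<\varepsilon<\omega/2$, take $v$ from that lemma and choose $x$ with
$$\frac{\|v\|_*^2}{2\sigma^2}<x<1-\gamma.$$

Apply Lemma 3 with $T=(N/\ln N)^{1/(2s+\alpha)}$. Under $\mathbb P_v$, the variable $\ln\Lambda_v$ has variance $\mathcal O(N\int\rho_v^2p_0)=\mathcal O(\ln N)$ and mean
$$N\int(1+\rho_v)\ln(1+\rho_v)\,p_0=\Big(\frac{\|v\|_*^2}{2\sigma^2}+o(1)\Big)\ln N.$$
By Chebyshev's inequality, $\mathbb P_v(\Lambda_v>N^x)\to0$.

Since $\gamma(\beta')\to1$ as $\beta'\to\infty$, the hypothesis and Lemma 3(c) give $\mathbb E_0|\tilde\theta-\theta_0|^2=\mathcal O(N^{-1+\delta})$ for every $\delta>0$. The event $\mathcal A=\{|\tilde\theta-\theta_0|>\varepsilon T^{-s}\}$ therefore has $\mathbb P_0(\mathcal A)=\mathcal O(N^{\gamma-1+\delta})$. Taking $\delta<1-\gamma-x$, we get
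$$\mathbb P_v(\mathcal A)\le N^x\,\mathbb P_0(\mathcal A)+\mathbb P_v(\Lambda_v>N^x)\to0.$$
Outside $\mathcal A$, Lemma 3(a) gives $T^s|\tilde\theta-\theta_v|\ge\omega-2\varepsilon$ for large $N$. Since $T^{2s}=(N/\ln N)^\gamma$, the lower limit in the theorem is at least $(\omega-2\varepsilon)^2$. Let $\varepsilon\to0$ and take the supremum over admissible $f_0$.

Finally, $\hat\theta$ satisfies the hypothesis by Theorem 2.4, which proves the last assertion. ∎
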